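# Regular Polygons and the Limits of Identifiability in Clusterwise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mixture of Gaussian linear regressions with fixed covariates is identifiable if it has fewer than $h$ clusters, where $h$ is the number of hyperplanes needed to cover the design (Hennig 2000). For one covariate, this paper shows that the bound is nearly attained only by designs derived from regular polygons, namely sets of equally spaced Cauchy quantiles. For $s<3(h-1)/2$ clusters, a necessary and sufficient condition is given. If $\kappa<8/7$, $h$ is large and identifiability fails for some $s\le h^\kappa$, then all but $s/h$ design points are such quantiles. The smallest such $s$ is then determined, up to a factor $1+o(1)$, in terms of the polygon and the exceptional points. Structure theorems are also proved for any number of covariates, with $h$ replaced by the least degree of a hypersurface containing the design. The theorems assume neither rational nor generic covariates.

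**Keywords:** Identifiability; Mixture model; Fixed covariates; Discrete tomography; Switching component; Cayley–Bacharach property

## 1. Introduction

This paper asks how many regression clusters can be identified from a given set of covariate values. Let $p\ge1$, and let $X\subset\mathbb R^p\times\{1\}$ be a nonempty set of design points. The last coordinate accounts for the intercept.

**Model 1.** The responses are independent, and the response at $x\in X$ has the distribution
$$F_{x,J}=\int \mathcal N_{x'\beta,\sigma^2}\,dJ(\beta,\sigma^2),$$
where $J$ is a finitely supported probability measure on $\mathbb R^{p+1}\times[0,\infty)$. Its atoms are the clusters.

Say that *$s$ clusters are identifiable* if $J\mapsto(F_{x,J})_{x\in X}$ is injective on the measures with at most $s$ atoms. Let $s^*(X)\le\infty$ be the least $s$ for which this fails. Let $h=h(X)$ be the least number of linear hyperplanes of $\mathbb R^{p+1}$ covering $X$, so that $h=|X|$ for $p=1$. Theorem 2.2 of Hennig (2000) states that
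$$s^*(X)\ge h(X).\tag{1}$$

For $p=1$, (1) corresponds to a theorem of Rényi (1952) on recovering planar point sets from their projections. Regular polygons show that it can be an equality. Three kinds of improvement are known from discrete tomography.

1. Bianchi and Longinetti (1990) treat equal weights and directions that do not come from an affinely regular polygon. They obtain uniqueness for $h+k$ points if $h>4k^2+11k$, a gain of order $\sqrt h$.
2. For $p=1$ and rational covariates, Alpers (2026) proves a lower bound $h^2/9-O(h\log h)$ by a 2-adic argument.
3. For almost every design, far larger bounds follow from the work of Matoušek, Přívětivý, and Škovroň (2008) and, in higher dimensions, Lester and Sørensen (2026). These results do not describe the exceptional designs.

The present paper concerns arbitrary real designs. For $p=1$ it replaces the gain of order $\sqrt h$ by about $h/2$. For large designs that are not close to a polygonal one, it raises the bound to order $h^{8/7}$. Section 2 gives the results for general $p$. Section 3 determines the threshold asymptotically for $p=1$ when it is at most $h^\kappa$, $\kappa<8/7$. All proofs are in the Appendix.

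Several ingredients are borrowed. The passage from projections to moments is standard; see Alpers and Tijdeman (2007). That small sets with many vanishing moments lie on curves of low degree is a known Cayley–Bacharach phenomenon (Lopez and Pirola 1995; Picoco 2022; Banerjee 2024). Sato (2026) combines it with the reflections of a conic to treat seven rational directions. The count of quadruples below follows the method of Elekes and Szabó (2012), with a restriction to nearby points as in Solymosi and Zahl (2024). Such a count yields only an approximate symmetry. The main additional step is to use the vanishing moments again to make it exact.

Some notation is needed. A finitely supported signed measure $c$ on $\mathbb R^{p+1}$ is *null for* $A\subseteq X$ if its image under $u\mapsto x'u$ vanishes for every $x\in A$. Let $\nu(A)$ be the least number of atoms of a nonzero null measure for $A$, so that $\nu(\emptyset)=1$.

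Let $\delta(A)$ be the least degree of a nonzero homogeneous polynomial vanishing on $A$. Then $\delta$ is subadditive under unions and $\delta\le h$, with equality for $p=1$. If $X$ is a fraction $\varepsilon$ of a factorial design with $M$ levels per covariate, the Schwartz–Zippel lemma gives $\varepsilon M\le\delta(X)\le h(X)\le M$.

## 2. Mixture Model, Any Number of Covariates

For linearly independent $a_1,a_2\in\mathbb R^{p+1}$ and $q\ge1$, put $\theta_k=\cos(\pi k/q)a_1+\sin(\pi k/q)a_2$. Call
$$R=\bigcup_{k=0}^{q-1}\{x:x'\theta_k=0\}$$
a *regular pencil of order $q$*.

**Example 2.1.** Regard $a_1,a_2$ as an orthonormal basis of their span. The reflections of this plane that move points parallel to the $\theta_k$ generate a dihedral group. Take an orbit of $2q$ points, and weight each point by the determinant of the corresponding group element. This gives a null measure for $X\cap R$ with $q$ positive and $q$ negative atoms.

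Convolve it with a smallest nonzero null measure for $X\setminus R$, as in the product construction of Matoušek et al. (2008). The result is null for $X$. It is nonzero, because the sum of the two lexicographically largest atoms cannot cancel. Its positive and negative parts have equal mass and at most $q\,\nu(X\setminus R)$ atoms each. Normalizing them and attaching a common variance gives
$$s^*(X)\le q\,\nu(X\setminus R).\tag{2}$$
In particular, $s^*(X)\le q$ if $X\subseteq R$.

When the number of clusters is small relative to $\delta(X)$, there is no other obstruction.

**Theorem 2.2.** *Let $s<\frac32(\delta(X)-1)$. Then $s$ clusters are identifiable if and only if $X$ is not contained in a regular pencil of order at most $s$.*

For $p=1$ and $h=4,5$, this range cannot be enlarged. Every design of four points has $s^*\le5$, and every design of five points has $s^*\le6$ (Lester and Sørensen 2026, Lemmas 3.2 and 3.3).

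The main result allows $s/\delta(X)$ to be unbounded.

**Theorem 2.3.** *If $s$ clusters are not identifiable, there is a regular pencil $R$ of order at most $s$ such that*
$$\delta(X\setminus R)\le 2^{16}\,p\,\frac{s^{7/2}}{\delta(X)^3}.$$

For instance, suppose that $\delta(X\setminus R)\ge\varepsilon\delta(X)$ for all regular pencils of order at most $s$. Then $s$ clusters are identifiable whenever
$$s<\left(\frac{\varepsilon}{2^{16}p}\right)^{2/7}\delta(X)^{8/7}.$$
For fixed $p$ and $\varepsilon$, this improves (1) by a power of $h$ if $\delta(X)$ is comparable to $h$.

For rational covariates, no condition on pencils is needed.

**Corollary 2.4.** *If all design points have rational coordinates, then $s^*(X)\ge\delta(X)^{8/7}/(24p^{2/7})$.*

For $p=1$, the bound of Alpers (2026) is stronger than this corollary. His theorem concerns sums along lines, whereas Model 1 with $p\ge2$ involves sums over hyperplanes.

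## 3. Mixture Model, One Covariate

For $p=1$, the covariate values in a regular pencil of order $q$ are the finite numbers among
$$\mu+\lambda\tan(\alpha+\pi k/q),\qquad k=0,\dots,q-1,$$
where $\lambda>0$. These are quantiles of a Cauchy distribution at probability spacing $1/q$. In this case (2) has an asymptotically exact converse.

**Theorem 3.1.** *For every $\kappa<8/7$ there is an $h_0$ with the following property. Let $p=1$, $h\ge h_0$ and $s=s^*(X)\le h^\kappa<\infty$. Then some regular pencil $R$ of order $q\le s$ contains all but at most $s/h$ design points and satisfies*
$$\left(q-\frac{2s}{h}\right)\nu(X\setminus R)\ \le\ s\ \le\ q\,\nu(X\setminus R).$$

Let $\tau(X)$ be the minimum of $q\,\nu(X\setminus R)$ over the regular pencils containing at least half of $X$, or $\infty$ if there is none. By (2) and the theorem,
$$\min\{s^*(X),h^\kappa\}=(1+o(1))\min\{\tau(X),h^\kappa\}\qquad(h\to\infty),$$
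uniformly over all real designs with one covariate.

**Example 3.2.** The design $X_q$ with values $\tan(\pi(k+\frac14)/q)$, $0\le k<q$, has $s^*=q$ by (1) and (2). Add a set $E$ of $j\in\{1,2,3\}$ transcendental values.

Any $j\le3$ points form a regular pencil of order $j$. Hence $\nu(E)=2j$ by Example 2.1 and Lemma A.1 below, and $s^*(X_q\cup E)\le2jq$. For large $q$, the pencil of Theorem 3.1 therefore misses at most six points. It contains three algebraic values and has algebraic cross ratios, so it misses $E$. Consequently
$$s^*(X_q\cup E)=2jq-O(1).$$
One additional design point almost doubles the number of identifiable clusters, while (1) increases by one.

The result transfers to factorial designs.

**Proposition 3.3.** *If $X$ is the full factorial design with level sets $T_1,\dots,T_p$, then $s^*(X)=\min_j s^*(T_j)$, where each $T_j$ is regarded as a design for one covariate.*

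## 4. Conclusion

For one covariate, the covering bound is close to the truth only for designs consisting essentially of Cauchy quantiles. Up to $h^\kappa$ clusters, $\kappa<8/7$, convolutions with a regular polygon give asymptotically smallest counterexamples.

The constants in Theorems 2.3 and 3.1 are large, so Theorem 2.2 is the one relevant to small designs. The exponent $8/7$ is not claimed to be optimal. A description by a single pencil cannot extend to order $h^2$, because by (2) the union of two pencils of order $q$ has $s^*\le2q^2$. For $p\ge2$, the theorems do not improve (1) when $\delta(X)$ is much smaller than $h(X)$. Whether a similar structure theorem holds in terms of $h$ remains open.

## Appendix

Throughout, $d=p+1$, and curves are reduced complex affine curves. Besides Bézout's theorem, the following known facts are used.

**(F1)** (Beukers and Smyth 2002.) Let a nonzero complex Laurent polynomial in $z,w$ have Newton polygon of area $V$. Suppose it has no factor $z^iw^j-\omega$ with $(i,j)\ne(0,0)$ and $\omega$ a root of unity. Then at most $22V$ of its zeros are pairs of roots of unity. In particular, a Möbius map taking more than 22 roots of unity to roots of unity has the form $z\mapsto\omega z^{\pm1}$.

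**(F2)** (Picoco 2022, Theorem 3.1.) Let $k\ge1$, and consider at most $3k-1$ points in complex projective space. If every form of degree $k$ vanishing at all but one of them vanishes at all of them, then they lie on a reduced curve of degree 2.

**(F3)** (Classical.) Let two coprime polynomials in two variables have degrees $i,j\ge1$. For each common zero, some polynomial of degree at most $i+j-2$ is nonzero there and vanishes at the other common zeros.

**(F4)** (Generic projection.) Given a curve $Z\subset\mathbb C^d$ and a finite set $S$, a generic real linear map $\varphi$ to the plane is injective on $S$, is finite and birational on $Z$, and preserves the degrees of the components. It maps no point of $S$ into the image of a component not containing that point. Over smooth points of $\varphi(Z)$, it restricts to an isomorphism.

A polynomial *isolates* $u\in S$ if it vanishes on $S\setminus\{u\}$ but not at $u$.

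**Lemma A.1.** *If $s$ clusters are not identifiable, then $\nu(X)\le2s$. Moreover, let $c\ne0$ be null for $A$, with support $S$.*

*(i) $c$ annihilates all polynomials of degree less than $\delta(A)$. None of these isolates a point of $S$, and $|S|>\delta(A)$.*

*(ii) If the convex hull of $S$ has $k$ vertices, then $h(A)\le\binom k2$. For $p=1$, $|S|\ge2|A|$.*

**Proof.** Let $J\ne\hat J$ give the same distributions. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins 1968), and components of variance zero are recognized as point masses. So the image of $J-\hat J$ under $(\beta,\sigma^2)\mapsto(x'\beta,\sigma^2)$ vanishes for $x\in X$. Restricting $J-\hat J$ to a suitable variance gives a nonzero null measure.

(i) The form $x\mapsto\int(x'u)^k\,dc(u)$ vanishes on $A$, so it is zero for $k<\delta(A)$. Its coefficients are nonzero multiples of the moments of degree $k$. Any point of $S$ can be isolated by $|S|-1$ affine factors.

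(ii) For $x\in A$, every value of $x'u$ on $S$ is attained at least twice. The maximum is therefore attained at two vertices, and $x$ is orthogonal to their difference. If $p=1$ and $|A|\ge2$, the hull is thus a polygon with two edges orthogonal to each $x\in A$. The cases $|A|\le1$ are clear. ∎

**Lemma A.2.** *If $B\subseteq X$ and $1\le t=\delta(B)<\infty$, some probability measure on $B$ gives mass at most $(p/t)^j$ to every linear subspace of codimension $j\in\{1,2\}$.*

**Proof.** Evaluations at points of $B$ span the dual of the space of forms of degree $t-1$. Choose $\binom{t-1+p}{p}$ points giving a basis, and take the uniform distribution on them. By independence, a subspace of codimension $j\le p$ contains at most $\binom{t-1+p-j}{p-j}$ of these points. The ratio is at most $(p/t)^j$. The zero subspace contains no design point. ∎

Let $C$ be an irreducible real conic in a real affine plane $\Pi\subseteq\mathbb R^d$. Suppose that $y=x'u$ is nonconstant on $\Pi$ and takes the same value at two real points of $C$. Completing the square gives real affine coordinates $(y,w)$ in which $C$ has the equation $w^2=g(y)$, with $\deg g\le2$. Write $\sigma_x$ for the reflection $(y,w)\mapsto(y,-w)$.

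**Lemma A.3.** *Suppose that the reflections $\sigma_x$, $x\in A\ne\emptyset$, preserve a finite set of at least three complex points of $C$. Then they generate a dihedral group of some order $2q$, and $A$ lies in the regular pencil of order $q$ given by its reflections. A point of $\Pi$ fixed by no reflection has an orbit of size $2q$.*

**Proof.** Three points of $C$ are affinely independent, so the group acts faithfully on the finite set. It is therefore finite, and it is orthogonal for a suitable origin and inner product. Being generated by reflections, it is dihedral. Each $x\in A$ annihilates the direction in which $\sigma_x$ moves points. Nontrivial rotations fix only the origin, which the reflections fix as well. ∎

**Proof of Theorem 2.2.** One direction is Example 2.1. Conversely, suppose that $s$ clusters are not identifiable, and put $m=\delta(X)$. By (1), $m\le s<\frac32(m-1)$, so $m\ge4$. Take a null measure $c\ne0$ whose support $S$ has at most $2s\le3(m-1)-1$ points. By Lemma A.1 and (F2), $S$ lies on an irreducible conic or on two lines.

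In the first case the conic is real, since $|S|\ge5$. Each $x\in X$ that is nonconstant on its plane splits $S$ into pairs with opposite weights, so $\sigma_x$ maps $c$ to $-c$. Such $x$ exist because $m>1$. Every reflection in the generated group maps $c$ to $-c$, and hence fixes no atom. Lemma A.3 gives a pencil of order $q\le|S|/2\le s$. The design points that are constant on the plane belong to this pencil as well.

In the second case, Lemma A.1(ii) shows that the hull of $S$ has four vertices. These are the ends of two segments covering $S$, with difference vectors $a_1,a_2$. If $x\in X$ and $x'a_1\ne0\ne x'a_2$, then the maximum and the minimum of $x'u$ are each attained on both segments.

If $a_1,a_2$ are parallel, such an $x$ takes equal values at corresponding ends. Then two hyperplanes cover $X$, contrary to $m\ge4$. If they are independent, then $x'a_1=\pm x'a_2$, and $X$ lies in a regular pencil of order $4\le s$. ∎

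**Lemma A.4.** *Let a complex measure on the plane have $N$ atoms, $1\le N\le m^2/18$, and annihilate all polynomials of degree less than $m$. Then its support $S$ lies on a curve of degree at most $2N/m$.*

**Proof.** Let $P\ne0$ vanish on $S$ and have the least possible degree $n$. Then $n(n+1)/2\le N$, so $n\le m/3$. Put $k=m-n+1$.

Every $Q$ of degree at most $k$ vanishing on $S$ is a multiple of $P$. Otherwise $G=\gcd(P,Q)$ has degree less than $n$, so $G(u)\ne0$ for some $u\in S$. All such points are common zeros of $P/G$ and $Q/G$. Multiplying $G$ by a polynomial from (F3) then isolates $u$ in degree at most $n+k-2<m$, which is impossible.

Counting dimensions gives
$$N\ge\binom{k+2}2-\binom{k-n+2}2=\frac{n(2m-3n+5)}2\ge\frac{nm}2.\qquad∎$$

**Proof of Theorem 2.3.**

*a) Preparation.* Let $c\ne0$ be null for $X$, with support $S$ of size $N\le2s$. Put
$$m=\delta(X),\qquad r=2N/m,\qquad b=512\,p\,r^{7/2}m^{1/2}.$$
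Then $2\le r\le4s/m$, and it suffices to find a regular pencil $R$ of order at most $s$ with $\delta(X\setminus R)\le b$. If $b\ge m$, any pencil of order one will do. So assume $b<m$, which implies
$$m>2^{18}r^7.\tag{3}$$
All comparisons between $m$ and powers of $r$ below follow from (3).

*b) The support lies on a curve $Z$ of degree at most $r$.* Only the vanishing moments are used here, and they are preserved by linear projections. The argument is by induction on the dimension $d$. The case $d=2$ is Lemma A.4.

For $d\ge3$, choose coordinates such that $u_1$ is injective on $S$. The projections of $S$ to $(u_1,\dots,u_{d-1})$ and to $(u_1,u_d)$ lie on curves of degree at most $r$. Take the second curve of minimal degree. It contains no line $u_1=\text{const}$, since the remaining factor of its equation would vanish on $S$ or isolate a point. The cylinders over the two curves therefore meet in a curve of degree at most $r^2$ containing $S$.

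Let $Z$ be the union of those components $D$ of this curve that contain more than $r\deg D$ points of $S$. At most $r^3$ points of $S$ lie outside $Z$. For generic $\varphi$, Lemma A.4 puts $\varphi(S)$ on a curve of degree at most $r$. By Bézout's theorem this curve contains $\varphi(Z)$, so $\deg Z\le r$. A point of $S\setminus Z$ could be isolated by the equation of $\varphi(Z)$ times at most $r^3$ affine factors. Since $r+r^3<m$, it follows that $S\subset Z$.

Discard superfluous components of $Z$, and fix a generic $\varphi$ for the rest of the proof. For a component $C$ of degree $e$, let $S_C\ne\emptyset$ consist of the points of $S$ lying on $C$ and on no other component. Let $W_C$ be the product of the equations of the other projected components, composed with $\varphi$. It has degree at most $r-e$, vanishes on $S\setminus S_C$, and has no zero in $S_C$.

The measure $W_Cc$ has support $S_C$ and annihilates polynomials of degree less than $\lceil m/2\rceil$. By Lemma A.4, $\varphi(S_C)$ lies on a curve of degree at most $4|S_C|/m$. Since $4e<m$, Bézout's theorem forces this curve to contain $\varphi(C)$. Hence
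$$|S_C|\ge em/4.\tag{4}$$
In particular, $C$ shares more than $e^2$ points with its complex conjugate, so it is real.

Not all components are lines. Otherwise the hull of $S$ would have at most $2r$ vertices, and Lemma A.1(ii) would give $m\le2r^2$. In the remaining steps, $C$ is any component of degree $e\ge2$.

*c) Blocks of nearby points.* By genericity, the equation of $\varphi(Z)$ may be taken monic of degree $\deg Z$ in the second coordinate. Remove from the first coordinate axis the real zeros of its discriminant. If $\varphi(C)$ has a real center of symmetry, remove its first coordinate too. There is at most one such center, because no nonzero translation preserves $\varphi(C)$.

At most $r^2-1$ values have been removed. Over each remaining interval, the real points of $Z$ form at most $r$ disjoint continuous arcs, which project to smooth points of $\varphi(Z)$. Order the points of $S$ along each arc to form a chain. Let each point of $S$ over a removed value form a chain by itself. There are at most $2r^3$ chains, each contained in $S_C$ or disjoint from it.

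Cut the chains in $S_C$ into *$C$-blocks* of $\lceil16r^2/e\rceil$ consecutive points. Separately, cut all chains into *$S$-blocks* of $\lceil16r\rceil$ consecutive points. The last block of a chain may be shorter. The numbers of blocks are at most
$$\frac{em}{32r}+2r^3\qquad\text{and}\qquad\frac m{32}+2r^3,\tag{5}$$
respectively.

Let $\mathcal U$ be the set of ordered pairs of distinct points in a common $C$-block. Define $\mathcal V$ in the same way for $S$-blocks, using only blocks disjoint from $S_C$ if $e=2$. Then
$$|\mathcal U|\le4r^3m,\qquad|\mathcal V|\le8r^2m.$$
A *quadruple* consists of $(u,\tilde u)\in\mathcal U$ and $(v,\tilde v)\in\mathcal V$ with $u\ne v$ and $\tilde u\ne\tilde v$. It is *parallel* if $u-v$ and $\tilde u-\tilde v$ are parallel. Let $I$ be the number of parallel quadruples.

*d) There are few parallel quadruples.* The key claim is that two distinct pairs $(v,\tilde v),(z,\tilde z)\in\mathcal V$ both form parallel quadruples with at most $3e^2$ members of $\mathcal U$. In proving it, identify points and curves with their images under $\varphi$.

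If $v=z$, then $\tilde u$ lies on the line $\tilde v\tilde z$, and $u$ lies on the parallel line through $v$. This leaves at most $e^2$ choices. The case $\tilde v=\tilde z$ is symmetric.

Otherwise, $u$ lies on the line $vz$ exactly when $\tilde u$ lies on the line $\tilde v\tilde z$, which accounts for at most $e^2$ pairs. For the others, consider
$$g(u)=(\text{direction of }u-v,\ \text{direction of }u-z)\in\mathbb P^1\times\mathbb P^1.$$
This map is birational, and injective off the line $vz$. Define $\tilde g$ likewise from $\tilde v,\tilde z$. The closures $\Gamma,\tilde\Gamma$ of $g(C),\tilde g(C)$ are irreducible curves of bidegree at most $(e,e)$. The pairs in question satisfy $g(u)=\tilde g(\tilde u)$, so there are at most $2e^2$ of them if $\Gamma\ne\tilde\Gamma$. It remains to exclude $\Gamma=\tilde\Gamma$.

First suppose that $\Gamma=\tilde\Gamma$ and $\tilde z-\tilde v=\lambda(z-v)$. The map $T(u)=\tilde v+\lambda(u-v)$ satisfies $\tilde g\circ T=g$, so it preserves $C$. It is not the identity, since $v\ne\tilde v$. If $\lambda\ne-1$, all its nontrivial orbits are infinite and collinear, which is impossible on $C$. If $\lambda=-1$, the midpoint of $v$ and $\tilde v$ is a center of $C$. This is impossible because $v$ and $\tilde v$ lie over the same interval in c).

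Now suppose that $\Gamma=\tilde\Gamma$ and the lines $vz$, $\tilde v\tilde z$ are not parallel. Choose affine coordinates $(\xi,\eta)$ such that $vz$ is the line $\eta=0$ and the vertical direction is not a point at infinity of $C$. On the smooth projective model of $C$, consider the slopes
$$f_w=\frac{\eta-\eta(w)}{\xi-\xi(w)},\qquad w\in\{v,z,\tilde v,\tilde z\}.$$
Let $M$ be the sum of the orders of $f_v-f_z$ at the common zeros of $f_v$ and $f_z$, and define $\tilde M$ similarly. Since $\Gamma=\tilde\Gamma$, an automorphism of the model carries one pair of slopes to the other. Thus $M=\tilde M$. Also,
$$f_v-f_z=\frac{\Delta}{(\xi-\xi(v))(\xi-\xi(z))},$$
where $\Delta$ is an affine equation of the line $vz$, and similarly for the other pair.

At a point at infinity, $\xi$ has a pole of some order $n$, and the four slopes have the same value. Suppose this value is zero. Then the point contributes exactly $n$ to $\tilde M$, because the equation of $\tilde v\tilde z$ involves $\xi$. It contributes more than $n$ to $M$, because $\Delta$ is a multiple of $\eta$. No finite point contributes to $\tilde M$, since $\eta(\tilde v)\ne\eta(\tilde z)$. Hence $M=\tilde M$ forces $f_v$ and $f_z$ to have no common zero at all.

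The line $vz$ can therefore meet the projective closure of $C$ only at $v$ or $z$. These points are smooth if they lie on $C$, and tangency there would also give a common zero. So $e\le|\{v,z\}\cap C|$. This is false for $e\ge3$. It is also false for $e=2$, where $v,z\notin C$ by the definition of $\mathcal V$. The claim follows.

Let $D_U$ count the parallel quadruples with first pair $U\in\mathcal U$. The claim gives $\sum_U D_U(D_U-1)\le3e^2|\mathcal V|^2$. By the Cauchy–Schwarz inequality,
$$I\le|\mathcal U|+\sqrt3\,e\,|\mathcal V|\,|\mathcal U|^{1/2}\le28\,e\,r^{7/2}m^{3/2}.\tag{6}$$

*e) Exceptional design points.* An *edge* for $x\in X$ is a pair $(u,v)\in S_C\times S$ with $u\ne v$ and $x'u=x'v$. If $e=2$, it is also required that $v\notin S_C$. Call $x$ *exceptional* if one of the following holds:

- $x'u$ is constant on some component of $Z$;
- $x$ has at least $em/4$ edges with distinct first entries and distinct second entries.

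The exceptional points form a set with $\delta\le b$. Indeed, those of the first kind lie on at most $r$ hyperplanes. Let $B$ consist of the others, and suppose that $t=\delta(B)\ge1$.

Fix $x\in B$, and assign to each block the interval spanned by its values of $x'u$. By the intermediate value theorem on the arcs and Bézout's theorem, a real number lies in at most $e$ intervals of $C$-blocks and at most $r$ intervals of $S$-blocks. If two intervals meet, one contains the left end of the other. By (5), the number of pairs of a $C$-block and an $S$-block whose intervals meet is thus at most
$$r\left(\frac{em}{32r}+2r^3\right)+e\left(\frac m{32}+2r^3\right)\le\frac{em}8.$$

Each edge belongs to such a pair of blocks. So at least $em/8$ pairs of the chosen edges share both blocks. They give distinct quadruples for which $x$ annihilates both $u-v$ and $\tilde u-\tilde v$. Averaging over $x$ with the measure of Lemma A.2 yields
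$$\frac{em}8\le\frac pt\,I+\frac{p^2}{t^2}\,32r^5m^2.$$
One of the two terms is at least $em/16$. By (6), either case gives $t\le448\,p\,r^{7/2}m^{1/2}$. Hence $t+r\le b$, as claimed.

If $e\ge3$, every $x\in X$ is exceptional. To see this, permute each level set of $x'u$ in $S$ cyclically, and use (4). This contradicts $b<m$. Therefore $C$ is a conic.

*f) Exact symmetry.* Let $\mathcal A$ be the complex coordinate ring of $C$. Let $\mathcal A_j$ consist of the restrictions of polynomials of degree at most $j$. Put $W=W_C$ and
$$L_0(f)=\sum_{u\in S_C}c(\{u\})f(u),\qquad f\in\mathcal A.$$

Either $\mathcal A=\mathbb C[z]$, with $\mathcal A_j$ given by degrees up to $2\lfloor j\rfloor$, or $\mathcal A=\mathbb C[z,z^{-1}]$, with $\mathcal A_j$ given by exponents in $[-j,j]$. In both cases $Wf\in\mathcal A_{m-2r}$ implies $f\in\mathcal A_{m-r}$. Representing $f$ by a polynomial of that degree, Lemma A.1(i) gives $L_0(Wf)=\int Wf\,dc=0$.

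Thus $L_0$ vanishes on $\mathcal A_{m-2r}\cap W\mathcal A$. So there is a linear functional $\Lambda$ that vanishes on $W\mathcal A$ and agrees with $L_0$ on $\mathcal A_{m-2r}$. Put
$$L=L_0-\Lambda.$$
This functional does not depend on a design point.

Let $x$ be nonexceptional, and write $y=x'u$. Fewer than $m/2$ values of $y$ are attained on both $S_C$ and $S\setminus S_C$. By (4), $y$ cannot be injective on $S_C$, so $\sigma_x$ is defined.

Let $Q_1$ be the monic polynomial whose roots are these shared values. Since $c$ is null for $x$, $L_0$ vanishes on $Q_1(y)\mathbb C[y]$. Since $\dim\mathcal A/W\mathcal A\le2r$, some nonzero $Q_2$ of degree at most $2r$ satisfies $Q_2(y)\in W\mathcal A$. Hence $L$ vanishes on $Q_1Q_2\,\mathbb C[y]$. It also vanishes on $\mathcal A_{m-2r}$, and $\deg Q_1Q_2\le m-2r$. Division with remainder shows that $L$ vanishes on all of $\mathbb C[y]$. In the coordinates defining $\sigma_x$ we have $\mathcal A=\mathbb C[y]\oplus w\mathbb C[y]$, and therefore
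$$L(f\circ\sigma_x)=-L(f)\qquad\text{for all }f\in\mathcal A.\tag{7}$$

By the Chinese remainder theorem, $L$ is uniquely a finite sum of nonzero functionals $L_u$, each vanishing on a power of the maximal ideal of a point $u\in C$. For $u\in S_C$, $L_u$ is evaluation at $u$ multiplied by $c(\{u\})$. The other terms lie at zeros of $W$ on $C$, of which there are at most $2r$.

This support has at most $N$ points. If $Z=C$, then $W$ has no zeros. Otherwise, (4) applied to another component gives $N-|S_C|\ge m/4\ge2r$.

By (7), the reflections $\sigma_x$ preserve the support, so Lemma A.3 applies. Every reflection of the resulting dihedral group changes the sign of $L$, and hence fixes no point of $S_C$. Thus $2q\le N\le2s$. The associated pencil contains all nonexceptional design points, and e) completes the proof. ∎

**Proof of Corollary 2.4.** Let $s=s^*(X)<\infty$ and $m=\delta(X)$, and take $R$ from Theorem 2.3. Label its hyperplanes by $z_k=e^{2\pi ik/q}$. This labeling preserves cross ratios.

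At most 22 of the hyperplanes have a rational normal. Suppose there were more. Their cross ratios are rational, so every Galois automorphism acts on their labels as a Möbius map. By (F1), it sends each ratio of two such labels to itself or its inverse. These ratios then have degree at most two over $\mathbb Q$, but only eight roots of unity do.

The rational points of each other hyperplane lie in a subspace of codimension two. By Lemma A.2, the design points in these at most $s$ subspaces have $\delta\le p\sqrt s$. Using $s\ge m$,
$$m\le22+p\sqrt s+2^{16}p\,s^{7/2}m^{-3}\le(2^{16}+23)\,p\,s^{7/2}m^{-3}.$$
Finally, $(2^{16}+23)^{2/7}<24$. ∎

**Proof of Theorem 3.1.** Use the notation of the proof of Theorem 2.3, now with $m=h$. Since $r\le4h^{\kappa-1}$ and $\kappa<8/7$, we have $b\log s=o(h)$. So that proof applies for large $h$. Every nonlinear component of $Z$ is a conic $C_j$, and step f) gives it a functional $L_j$, a dihedral group and a pencil $R_j$. This pencil has order at most $s$ and misses at most $b$ design points.

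*a) A common pencil.* For the inner product belonging to $C_j$, parametrize the direction with angle $\alpha$ by $e^{2i\alpha}$, so that the directions of $R_j$ become roots of unity. Two such parametrizations differ by a Möbius map. Any two of the pencils share at least $h-2b>22$ directions. By (F1), their inner products define the same angles and are therefore proportional.

Fix this inner product. Each $C_j$ is invariant under a rotation of large order, so it is a circle, with center $o_j$ and radius $\rho_j$, say. The $R_j$ are cosets of finite subgroups of the circle of directions.

Intersect these cosets one at a time. Whenever the intersection shrinks, its size is at least halved. So the full intersection $R_0$ is already the intersection of at most $\log_2s+2$ of them. It contains at least $h/2$ design points and is a regular pencil of some order $q_0\ge h/2$.

*b) Decomposition of $c$.* The rotations belonging to $C_j$ act freely on its complex points, with orbits of size greater than $2r$. Every orbit in the support of $L_j$ therefore meets $S_{C_j}$. By invariance, $L_j$ is a real signed measure $c_j\ne0$ on the real circle. It has at most $2|S_{C_j}|$ atoms and is null for $X\cap R_0$.

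The difference $c-\sum_jc_j$ is supported on at most $r$ lines and $r^2$ further points. If it were nonzero, the hull of its support would have at most $2r^2$ vertices. Lemma A.1(ii) would give $h/2\le2r^4$, contrary to (3). Hence
$$c=\sum_jc_j.$$
The supports of the $c_j$ are unions of regular $q_0$-gons, at most $2N/q_0\le2r$ in total.

*c) The remaining design points.* Identify the plane with $\mathbb C$, and write points of $C_j$ as $o_j+\rho_je^{i\alpha}$. Each design point acts as a multiple of some $\ell_\theta(u)=\operatorname{Re}(e^{-i\theta}u)$. Rotate so that $R_0$ is given by $\sin q_0\theta=0$.

Each $c_j$ is odd in $\alpha$ and has period $2\pi/q_0$. Its cosine coefficients vanish, and
$$w_j(n)=\int\sin n\alpha\,dc_j$$
vanishes unless $q_0$ divides $n$. Let $q$ be the least positive $n$ for which some $w_j(n)\ne0$, and let $R\supseteq R_0$ be the pencil $\sin q\theta=0$. By the Vandermonde determinant, each $c_j$ has at least $2q$ atoms. Step f) then gives $q\le s$.

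Fix a design direction $\theta$ outside $R$. Group the circles according to the interval $\ell_\theta(C_j)$, that is, according to $\ell_\theta(o_j)$ and $\rho_j$. Two of the $q_0$-gons from different groups have at most 44 projected values in common. Indeed, each common value gives a solution in roots of unity of an equation
$$o+\frac\rho2\left(Az+\frac1{Az}\right)=\tilde o+\frac{\tilde\rho}2\left(Bw+\frac1{Bw}\right),\qquad|A|=|B|=1,$$
whose Newton polygon has area 2. A binomial factor as in (F1) would have to involve both variables. The two sides would then have the same range on the unit circle, although the intervals differ. So (F1) applies.

Consider the image under $\ell_\theta$ of the sum of the $c_j$ in one group. It annihilates polynomials of degree less than $q$, so it is zero or has more than $q$ atoms. Each atom must be cancelled by another group, so there are at most $44(2r)^2<q$ of them. The image is therefore zero.

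Integrate the Chebyshev polynomial of degree $q$, rescaled to the interval of the group. This gives
$$0=\sum_{j\in\text{group}}\int\cos q(\alpha-\theta)\,dc_j=\sin(q\theta)\sum_{j\in\text{group}}w_j(q),$$
where $\sin q\theta\ne0$.

Choose a radius $\rho$ such that $w_j(q)\ne0$ for some circle of that radius. The circles of radius $\rho$ have distinct centers. By the last identity, the measure with weights $w_j(q)$ at these centers is a nonzero null measure for $X\setminus R$. Hence there are at least $\nu(X\setminus R)$ circles.

*d) Counting atoms.* There are at most $r/2$ circles, so fewer than $r$ atoms of any $c_j$ lie on other circles. Therefore
$$2s\ge N\ge(2q-r)\,\nu(X\setminus R).$$
Since $r\le4s/h$, this is the asserted lower bound. The upper bound is (2).

Finally, Lemma A.1(ii) gives $|X\setminus R|\le s/(2q-r)$. As $q\ge h/2$, this is $o(h)$, so $q\ge h-o(h)$. The same inequality now gives $|X\setminus R|\le s/h$ for large $h$. ∎

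**Proof of Proposition 3.3.** A counterexample for $T_j$ becomes one for $X$ by setting all other slopes to zero.

Conversely, let $s<\min_js^*(T_j)$. Suppose that $J$ and $\hat J$ have at most $s$ atoms and give the same distributions on $X$. Fixing all covariates but the $j$th gives two mixtures with one covariate and at most $s$ clusters. Their agreement on $T_j$ therefore extends to all real values. Replace $T_1,\dots,T_p$ successively by $\mathbb R$. The resulting design has $h=\infty$, so $J=\hat J$ by (1). ∎

## References

ALPERS, A. (2026), "A quadratic lower bound for lattice sets not determined by their X-rays", arXiv:2612.15212.

ALPERS, A., and TIJDEMAN, R. (2007), "The two-dimensional Prouhet–Tarry–Escott problem", *Journal of Number Theory, 123,* 403–412.

BANERJEE, I. (2024), "Error terms for the motives of discriminant complements and a Cayley–Bacharach theorem", arXiv preprint.

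BEUKERS, F., and SMYTH, C. J. (2002), "Cyclotomic points on curves", in *Number Theory for the Millennium I,* Natick: A K Peters, 67–85.

BIANCHI, G., and LONGINETTI, M. (1990), "Reconstructing plane sets from projections", *Discrete and Computational Geometry, 5,* 223–242.

ELEKES, G., and SZABÓ, E. (2012), "How to find groups? (And how to use them in Erdős geometry?)", *Combinatorica, 32,* 537–571.

HENNIG, C. (2000), "Identifiability of models for clusterwise linear regression", *Journal of Classification, 17,* 273–296.

LESTER, C. G., and SØRENSEN, R. H. (2026), "How many sorted projections determine any $n$ points in $\mathbb R^k$?", arXiv:2611.06470.

LOPEZ, A. F., and PIROLA, G. P. (1995), "On the curves through a general point of a smooth surface in $\mathbb P^3$", *Mathematische Zeitschrift, 219,* 93–106.

MATOUŠEK, J., PŘÍVĚTIVÝ, A., and ŠKOVROŇ, P. (2008), "How many points can be reconstructed from $k$ projections?", *SIAM Journal on Discrete Mathematics, 22,* 1605–1623.

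PICOCO, N. (2022), "Geometry of points satisfying Cayley–Bacharach conditions and applications", arXiv:2201.01665.

RÉNYI, A. (1952), "On projections of probability distributions", *Acta Mathematica Academiae Scientiarum Hungaricae, 3,* 131–142.

SATO, D. (2026), "The smallest switching components for seven lattice directions", arXiv:2612.31774.

SOLYMOSI, J., and ZAHL, J. (2024), "Improved Elekes–Szabó type estimates using proximity", *Journal of Combinatorial Theory, Series A, 201,* 105813.

YAKOWITZ, S. J., and SPRAGINS, J. D. (1968), "On the identifiability of finite mixtures", *Annals of Mathematical Statistics, 39,* 209–214.
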